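# Enforcing Multiplicative Metric Fairness by Composition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mossé [15] showed that multiplicative metric fairness is preserved under conjunctions and disjunctions, however small the probabilities of acceptance. We ask whether composition can also create it. Given a known metric and an untrusted classifier, which we may run independently and whose labels are all that we see, can we build a classifier that is always fair, and that has exactly the original acceptance probabilities if those were already fair? No audit with a bounded number of runs can tell whether they were. Nevertheless, the answer is yes, if the metric may be stretched by a factor $\lambda>1$ and the fair classifiers to be preserved accept with probability at most $1/2$. For $n$ individuals at mutual distance at least $\delta$, with $\lambda\ge2$ and $\delta\le 1/\lceil\lambda\rceil$, the optimal expected number of runs per decision on a worst-case metric is $n^{\Theta(1/\lambda)}/\delta$, up to a factor polynomial in $\lambda$. This cost does not depend on how rarely the classifier accepts. When fairness is required of every label, the restriction to probabilities at most $1/2$ can be removed.

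**Keywords and phrases** algorithmic fairness, metric fairness, Lipschitz filters, Bernoulli factories

## 1 Introduction

A *classifier* $C$ assigns to each individual $u$ in a finite set $\mathcal U$ a random label, which is $1$ with probability $p(u)$. Suppose that a lender buys such a classifier from a vendor. The lender has a metric $d$ measuring how applicants differ in their qualifications, and can run $C$ on any application, real or hypothetical. It cannot inspect $C$. It would like its decisions to satisfy the following constraint, which originates with Dwork, Hardt, Pitassi, Reingold, & Zemel [4] and was isolated by Mossé [15].

▶ **Definition 1** (Multiplicative metric fairness). *A function $p:\mathcal U\to\mathbb R^{\ge0}$ is* $\lambda$-fair *if for all $u,v\in\mathcal U$,*
$$p(u)\le p(v)\cdot\exp(\lambda\, d(u,v)).$$
*It is* fair *if it is $1$-fair. A classifier is $\lambda$-fair if its acceptance probabilities are.*

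Mossé proved that an AND of independent fair classifiers is fair for the sum of their metrics, and that an OR is fair for the maximum. He attributes this to scale-invariance: the constraint is as demanding for small probabilities as for large ones. The same feature creates a difficulty for the lender.

▶ **Example 2** (Unfairness that audits miss). The classifier that rejects everyone is fair. A classifier that accepts one individual with probability $t>0$, and rejects all others, is not $\lambda$-fair for any $\lambda$. Distinguishing the two takes $\Omega(1/t)$ runs, and $t$ may be arbitrarily small.

So the lender cannot check the hypothesis of the composition theorem. It can, however, use the theorem to manufacture fairness.

▶ **Example 3** (Fairness from an OR). For each $v$, let $C_v$ be the classifier which, on input $u$, takes the AND of $C(v)$ and a coin of bias $e^{-d(u,v)}$. Each $C_v$ is fair, whatever $C$ may be, and hence so is their OR. But this runs $C$ on the whole population. It also changes classifiers that needed no repair, and may multiply their acceptance probabilities by nearly $|\mathcal U|$.

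We ask whether both defects can be avoided.

**Wrappers**

▶ **Definition 4** (Wrapper). *A* wrapper *for $(\mathcal U,d)$ is a randomized procedure which, given an individual $u$, adaptively runs $C$ on individuals of its choice and then outputs a label. The runs are independent, and the procedure sees only their labels. Write $W_p(u)$ for its acceptance probability. The wrapper has* stretch $\lambda$ *if it satisfies:*

- Soundness. *$W_p$ is $\lambda$-fair for every $p:\mathcal U\to[0,1]$.*
- Transparency. *$W_p=p$ for every fair $p:\mathcal U\to[0,1/2]$.*

*Its* cost *is the supremum, over all $p$ and $u$, of the expected number of runs.*

Both requirements are exact, with no additive error or probability of failure. Thus Mossé's theorems on groups and on functional composition apply to wrapped classifiers, with the metric $\lambda d$, whoever supplied them.

Cost must be measured in expectation. If the number of runs is always at most some fixed bound, then $W_p(u)$ is a polynomial in $p$. Transparency makes it equal to $p(u)$ on an open set, and hence everywhere, which contradicts soundness.

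**Our results**

Let $n=|\mathcal U|\ge2$, and suppose that distinct individuals are at distance at least $\delta\in(0,1]$.

▶ **Theorem 5** (Enforcement). *Every such metric admits:*

*(a) for each integer $k\ge1$, a wrapper of stretch $6k+1$ and cost $O\big(k^3n^{12/k}\log^3 n\,/\,\delta\big)$;*

*(b) for each $\epsilon\in(0,1]$, a wrapper of stretch $1+\epsilon$ and cost $O\big(n^6/(\epsilon\delta)\big)$.*

For example, stretch $O(\log n)$ is attainable with $O(\log^6n/\delta)$ expected runs.

▶ **Theorem 6** (Lower bounds).

*(a) For all integers $n,h\ge2$ and all $\delta\in(0,1/h]$, there is a metric on $n$ individuals, with minimum distance $\delta$, on which every wrapper of stretch $h$ has cost $\Omega\big(n^{1/(2h-1)}/(h\delta)\big)$.*

*(b) For two individuals at distance $\delta\le1$ and $\epsilon\in(0,1]$, every wrapper of stretch $1+\epsilon$ has cost $\Omega(1/(\epsilon\delta))$. In particular, no wrapper of stretch $1$ for this metric has finite cost.*

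Since $\ln n\le kn^{1/k}$, it follows that for $\lambda\ge2$ and $\delta\le1/\lceil\lambda\rceil$, the worst-case cost of stretch $\lambda$ is
$$n^{\Theta(1/\lambda)}/\delta,$$
up to a factor $\lambda^{O(1)}$. The constants in the exponent of $n$ do not match. We count only runs of $C$, and do not bound the wrapper's internal computation.

Some restriction keeping probabilities away from $1$ is necessary in Theorem 5(a), as Proposition 14 shows. None is needed under the original definition of [4], which constrains every label.

▶ **Theorem 7** (All labels). *Let $C$ have a finite label set $\mathcal L$, and call it $\lambda$-fair if the probability of each label is $\lambda$-fair. For each integer $k\ge1$, there is a procedure making $O(|\mathcal L|\,k^3n^{14/k}\log^3n/\delta)$ expected runs of $C$ which is $(12k+2)$-fair for every $C$, and which has the same output distributions as $C$ whenever $C$ is fair.*

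The reason Example 2 is no obstacle is that a wrapper needs to examine $C$ closely only when it is about to accept. If acceptance probabilities are of order $t$, it can afford $1/t$ runs with probability $t$.

After reviewing earlier work (§1.1) and fixing notation (§1.2), we repair known probabilities in §2. In §3 we implement the repair from labels alone, proving Theorems 5 and 7. The lower bounds are in §4.

### 1.1 Related work

Work on fairness under composition [5, 15] starts from components known to be fair. Petersen, Mukherjee, Sun, & Yurochkin [17] post-process a model for individual fairness by smoothing its scores. This uses the scores themselves and does not aim at transparency. Example 2 is the analogue of an obstruction to testing differential privacy found by Gilbert & McMillan [6].

The closest work concerns *local Lipschitz filters*, introduced by Jha & Raskhodnikova [8], from whom we take the pairing of soundness with transparency. A filter looks up exact values of a function $f$ and provides access to a Lipschitz function, equal to $f$ if $f$ was Lipschitz. On the hypercube, filters without stretch need exponentially many lookups in the dimension [1, 11], while better bounds hold for functions of bounded range [11, 12]. The related *privacy wrappers* of [10, 12] also evaluate their function exactly. In our setting the function is $\log p$, which is unbounded and cannot be evaluated at even one point. Our construction also gives a tradeoff between stretch and lookups for ordinary filters on arbitrary finite metrics (Corollary 10).

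A wrapper is a *Bernoulli factory* in the sense of Keane & O'Brien [9]. Nacu & Peres [16] and Holtz, Nazarov, & Peres [7] related the speed of a factory to the smoothness of its target, and Lemma 11 is a quantitative multivariate form of that principle. Dughmi, Hartline, Kleinberg, & Niazadeh [3] used factories to obtain exact incentive compatibility from samples, and we use their Bernoulli race.

We also borrow the exponential mechanism [14], the Thorup–Zwick hierarchy [19], Butzer's combinations of Bernstein polynomials [2], and the randomized telescoping sums of Rhee & Glynn [18]. Graphs of high girth are a standard source of lower bounds on stretch [13, 19].

### 1.2 Notation

All implied constants are absolute. For $u,v\in\mathcal U$, put
$$y_v(u)=e^{-d(u,v)}p(v).$$
This is the acceptance probability of $C_v$ in Example 3, so a coin of this bias costs one run. We use freely that sums, maxima and minima of $\lambda$-fair functions are $\lambda$-fair, and that a product or well-defined quotient of a $\lambda$-fair and a $\lambda'$-fair function is $(\lambda+\lambda')$-fair.

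Lipschitz constants on $[0,1]^m$ refer to the $\ell_\infty$ norm, and $\|G\|$ is the supremum of $|G|$. Given coins with biases $x\in[0,1]^m$, let $\hat x_N$ be the vector of frequencies of heads in $N$ flips of each. The Bernstein operator is $B_NG(x)=\mathbb E\,G(\hat x_N)$.

We write $N_p(u,v)$ for the expected number of runs on $v$ that a wrapper makes on input $u$, and $N_p(u,S)=\sum_{v\in S}N_p(u,v)$.

## 2 Repairing known probabilities

The classical repair of $p$ is its least fair majorant $\max_vy_v$, which is the McShane envelope of $\log p$. We need a repair that reads few values and stays comparable to a probability from which we can sample cheaply.

▶ **Definition 8** (Repair). *Let $L\ge1$ and $0<\kappa\le1/3$. A* repair *with parameters $(\lambda,M,m,L,\kappa)$ specifies for each $u$, without reference to $p$:*

- *a* gate, *which makes at most $M$ runs of $C$ and accepts with some probability $g(u)$ depending on $p$;*
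- *a set $B(u)\ni u$ of at most $m$ individuals;*
- *an $L$-Lipschitz function $T_u:[0,1]^{B(u)}\to[\kappa,2/3]$.*

*Its output is*
$$P(u)=g(u)\cdot T_u(z),\qquad z_v=\min\{y_v(u)/g(u),\,1\},$$
*with $P(u)=0$ if $g(u)=0$. We require that $P$ be $\lambda$-fair for every $p$, and that $P=p$ for every fair $p\le1/2$.*

▶ **Proposition 9.** *Every metric on $n$ individuals admits:*

*(a) for each integer $k\ge1$, with $K=n^{1/k}$, a repair with $\lambda=6k$, $M=O(K)$, $m=O(kK\log n)$ and $L=1/\kappa=O(K^2)$;*

*(b) a repair with $\lambda=1$, $M=3n$, $m=n$, $L=1$ and $\kappa=1/(3n)$.*

**Proof.** For (a), we first build a fair gate that approximates every fair $p\le 1/2$ coarsely. We then sharpen the approximation in $k$ steps.

*The gate.* Let $a_u(v)=e^{-kd(u,v)}/Z(u)$, where $Z(u)=\sum_ve^{-kd(u,v)}\ge1$. Running $C$ on an individual drawn from $a_u$ gives acceptance probability
$$s(u)=\sum_va_u(v)p(v).$$
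This is a quotient of two $k$-fair functions, so it is $2k$-fair for every $p$. The gate is the OR of $M=\lceil3K\rceil$ independent such runs. By Mossé's theorem on disjunctions [15, Theorem 10], $g=1-(1-s)^M$ is also $2k$-fair.

Suppose that $p\le1/2$ is fair. Jensen's inequality gives
$$\sum_va_u(v)e^{d(u,v)}\le\Big(\sum_va_u(v)e^{kd(u,v)}\Big)^{1/k}\le K,
\qquad\text{and hence}\qquad
\sum_va_u(v)e^{-d(u,v)}\ge\frac1K.$$
Thus $p/K\le s\le Kp$. It follows that $g\le MKp$ and $g\ge1-e^{-3p}\ge3p/2$, where the last step uses concavity and $1-e^{-3/2}>3/4$. With $\kappa=1/(MK)$, we have shown that
$$\kappa g\le p\le\tfrac23g\qquad\text{for every fair }p\le1/2.\tag{1}$$

*The hierarchy.* Following [19], we choose sets $\mathcal U=A_0\supseteq A_1\supseteq\dots\supseteq A_k$. Let $t=\lceil2K\ln(2n)\rceil$. If $|A_i|\le t$, put $A_{i+1}=\emptyset$. Otherwise, sample $\lfloor|A_i|/K\rfloor\ge|A_i|/(2K)$ independent uniform members of $A_i$. For a given $u$, the sample misses the $t$ members of $A_i$ nearest to $u$ with probability at most $e^{-t/(2K)}\le1/(2n)$. So some sample meets them for every $u$, and we take it as $A_{i+1}$. Since $|A_{k-1}|\le K\le t$, we have $A_k=\emptyset$.

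Define $R>0$ by $\kappa e^{2R}=2/3$, and put $r_i(u)=\min\{R,d(u,A_i)\}$, where $d(u,\emptyset)=\infty$. Each $r_i$ is $1$-Lipschitz, and $0=r_0\le r_1\le\dots\le r_k=R$. Let
$$B(u)=\{u\}\cup\bigcup_{i<k}\{v\in A_i:d(u,v)<r_{i+1}(u)\}.$$
By construction, $|B(u)|\le kt+1$.

*The recursion.* Put $P_k=\kappa g$, and for $i=k-1,\dots,0$ define
$$P_i(u)=\max\Big\{P_{i+1}(u),\ \max_{v\in A_i}\min\big\{y_v(u),\ e^{2(r_{i+1}(u)-d(u,v))}P_{i+1}(u)\big\}\Big\},\tag{2}$$
where an empty maximum is $0$. We claim that $P=P_0$ is as required.

As functions of $u$, each $y_v$ is fair and each exponential factor in (2) is $4$-fair. By induction $P_i$ is $(2k+4(k-i))$-fair, so $P_0$ is $6k$-fair for every $p$.

Next let $p\le1/2$ be fair. We show by downward induction that
$$e^{-2r_i(u)}p(u)\le P_i(u)\le p(u).\tag{3}$$
For $i=k$ this is (1). The upper bound persists because $y_v(u)\le p(u)$. The lower bound is inherited from $P_{i+1}$ if $r_i(u)=r_{i+1}(u)$. Otherwise $r_i(u)<R$, so some $v\in A_i$ has $d(u,v)=r_i(u)$. For this $v$, both arguments of the minimum in (2) are at least $e^{-2r_i(u)}p(u)$, the first by fairness and the second by induction. This proves (3), and taking $i=0$ gives $P_0=p$.

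It remains to exhibit $T_u$. Fix $u$ and omit it from $r_i$ and $g$. A term of (2) with $d(u,v)\ge r_{i+1}$ is at most $P_{i+1}(u)$ and can be dropped, leaving only members of $B(u)$. Let $T_{u,i}(z)$ be defined by the remaining recursion, starting from $T_{u,k}=\kappa$ and with $z_v$ in place of $y_v(u)$.

Since $d(u,v)\ge r_i$ for $v\in A_i$, the exponential factors at step $i$ are at most $e^{2(r_{i+1}-r_i)}$. By induction, $T_{u,i}$ takes values in $[\kappa,\kappa e^{2(R-r_i)}]$ and is $e^{2(R-r_i)}$-Lipschitz. In particular, the second argument of every minimum is at most $2/3$, so truncating the first at $1$ has no effect. Dividing (2) by $g>0$ therefore gives $P_0(u)=g\cdot T_{u,0}(z)$. If $g=0$, then (2) gives $P_0(u)=0$. We take $T_u=T_{u,0}$, whose Lipschitz constant is at most $e^{2R}\le1/\kappa$.

For (b), let $s=\frac1n\sum_vy_v$, which is fair and can be sampled with one run. Let the gate be the OR of $3n$ samples, let $B(u)=\mathcal U$, and put $T_u(z)=\max\{\kappa,\min\{\max_vz_v,2/3\}\}$. Then
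$$P=\max\big\{\kappa g,\ \min\{\max_vy_v,\ \tfrac23g\}\big\}$$
is fair. If $p\le1/2$ is fair, then $\max_vy_v=p$ and $p/n\le s\le p$. So (1) holds as before, and $P=p$. ◀

▶ **Corollary 10.** *For every metric on $n$ points and every integer $k\ge1$, there is a deterministic, nonadaptive filter which makes $O(kn^{1/k}\log n)$ lookups to $f:\mathcal U\to\mathbb R$ per query, always computes a $(4k-3)$-Lipschitz function, and computes $f$ if $f$ is $1$-Lipschitz.*

**Proof.** Take $p=e^f$ and $R=\infty$. Start (2) at the last nonempty level $j\le k-1$, which has at most $t$ members, with the fair function $P_j=\max_{v\in A_j}y_v$. This satisfies (3) whenever $p$ is fair. The arguments above then apply, and the filter returns $\ln P_0$. ◀

## 3 Repairing a classifier from its labels

The function $T_u$ has corners, so we will sample from a smoothed version of it. Soundness tolerates a small multiplicative error, but transparency tolerates none. We first treat smooth functions, and then show how to smooth $T_u$ without changing it on fair inputs.

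### 3.1 Smooth functions

For $\sigma\in(0,1]$, call $G\in C^4([0,1]^m)$ *$(a,\sigma)$-smooth* if $\|\partial^\alpha G\|\le a\sigma^{-|\alpha|}$ for all $0\le|\alpha|\le4$. Recall that
$$\|\partial^\alpha B_NG\|\le\|\partial^\alpha G\|.\tag{4}$$
Indeed, $\partial^\alpha B_NG$ is an average of $\alpha$-th finite differences of $G$ with step $1/N$, multiplied by a number in $[0,N^{|\alpha|}]$.

▶ **Lemma 11.** *If $G$ is $(a,\sigma)$-smooth, there is a procedure which, given coins with any biases $x\in[0,1]^m$, makes at most $12m^3/\sigma^2$ expected flips and returns $X$ with $\mathbb EX=G(x)$ and $|X|\le52a$.*

**Proof.** For $F\in C^4([0,1]^m)$, let $|F|_*$ be the largest value of $\|\partial^\alpha F\|$ with $|\alpha|\in\{3,4\}$. The coordinates of $\xi=\hat x_N-x$ are independent and centered, with $|\mathbb E\xi_i^3|\le N^{-2}$ and $\mathbb E\xi_i^4\le N^{-2}$. Hence the mixed moments of orders two and three vanish, and $\mathbb E\|\xi\|_1^4\le m^4/N^2$. Taylor's theorem gives
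$$\Big\|B_NF-F-\frac1{2N}\sum_ix_i(1-x_i)\partial_i^2F\Big\|\le\Big(\frac m6+\frac{m^4}{24}\Big)\frac{|F|_*}{N^2}.$$
The term of order $1/N$ cancels in $Q_N=2B_{2N}-B_N$. Using (4) as well, we obtain
$$\|F-Q_NF\|\le m^4|F|_*/N^2,\qquad|F-Q_NF|_*\le4|F|_*.$$

Put $N_j=8^j\lceil m^2/\sigma^2\rceil$, $G_0=G$ and $G_{j+1}=G_j-Q_{N_j}G_j$. Then $|G_j|_*\le4^ja\sigma^{-4}$, so $\|G_{j+1}\|\le16^{-j}a$. Consequently $\|G_j\|\le16^{1-j}a$ for all $j\ge0$, and $G=\sum_{j\ge0}Q_{N_j}G_j$.

Choose $j\ge0$ with probability $\pi_j=\frac{15}{16}16^{-j}$, and return
$$X=\big(2G_j(\hat x_{2N_j})-G_j(\hat x_{N_j})\big)/\pi_j.$$
This has mean $G(x)$ and absolute value at most $52a$. The expected number of flips is $\sum_j3mN_j\pi_j\le6mN_0\le12m^3/\sigma^2$. ◀

### 3.2 Smoothing without losing transparency

In the next lemma, the condition $H(x)=x_1/(1-x_1)$ will express that the repair leaves the current individual's probability unchanged.

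▶ **Lemma 12.** *Let $L\ge1$, $\kappa\in(0,1/3]$ and $\eta\in(0,1]$, and let $H:[0,1]^m\to[\kappa,2/3]$ be $L$-Lipschitz. There is a procedure which, given coins with any biases $x\in[0,1]^m$, makes $O(m^3L^2/(\kappa^2\eta))$ expected flips and accepts with a probability $G(x)$ such that:*

- *$e^{-\eta}H(x)\le G(x)\le e^\eta H(x)$;*
- *$G(x)=H(x)$ whenever $H(x)=x_1/(1-x_1)$.*

**Proof.** Put $\sigma_j=2^{-j}\kappa/(bL)$, where $b\ge6$ is an absolute constant chosen below. Until that choice, implied constants do not depend on $b$. Let $J\ge0$ be least with $2^J\ge1/\eta$, and put $\tau=L\sigma_J\le\eta\kappa/6$.

Extend $H$ to $\mathbb R^m$ by clipping each coordinate to $[0,1]$. Fix a smooth probability density supported in $[-1,1]$. Let $H_j$ be the convolution of $H$ with the $m$-fold product of this density, scaled by $\sigma_j$. Then $H_j$ is $L$-Lipschitz, takes values in $[\kappa,2/3]$, and satisfies
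$$\|H_j-H\|\le L\sigma_j,\qquad\|\partial^\alpha H_j\|=O(L\sigma_j^{1-|\alpha|})\quad(1\le|\alpha|\le4).\tag{5}$$
For the second bound, note that the differentiated kernel has integral zero, so $H(x)$ may be subtracted inside the convolution. Its $L^1$ norm is $O(\sigma_j^{-|\alpha|})$ independently of $m$, since at most four factors are differentiated.

Fix a smooth $\zeta:[0,1]\to\mathbb R$ with $\zeta(t)=t/(1-t)$ for $t\le1/2$. Fix a smooth, compactly supported $\psi:\mathbb R\to[-2,2]$ with $\psi(t)=t$ for $|t|\le1$. Define
$$G(x)=H_J(x)+\tau\,\psi\Big(\frac{\zeta(x_1)-H_J(x)}\tau\Big).$$
Then $|G-H|\le3\tau\le\eta H/2$, which gives the first property. If $H(x)=x_1/(1-x_1)$, then $x_1\le2/5$ and so $\zeta(x_1)=H(x)$. By (5), the argument of $\psi$ then lies in $[-1,1]$, and $G(x)=H(x)$.

To sample with probability $G(x)$, let $N=\lceil m/\sigma_0^2\rceil$ and write $G=B_NH_0+\sum_{j=0}^{J+1}D_j$, where
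$$D_0=H_0-B_NH_0,\qquad D_j=H_j-H_{j-1}\quad(1\le j\le J),\qquad D_{J+1}=G-H_J.$$
Each $D_j$ is $(O(L\sigma_j),\sigma_j)$-smooth:

- For $1\le j\le J$, this follows from (5).
- For $j=0$, use (4), (5), and $\|D_0\|\le L\sqrt{m/N}\le L\sigma_0$.
- For $j=J+1$, the argument of $\psi$ has derivatives of order $r$ bounded by $O(\sigma_J^{-r})$ for $1\le r\le4$, by (5) and $L\ge1$. The chain rule gives $\|\partial^\alpha D_{J+1}\|=O(\tau\sigma_J^{-|\alpha|})$.

Choose $j\in\{0,\dots,J+1\}$ with probability $2^{-j-1}$, and obtain an estimate $X_j$ of $D_j(x)$ from Lemma 11. Put
$$X=H_0(\hat x_N)+2^{j+1}X_j,$$
omitting the second term in the remaining event that no $j$ is chosen. Then $\mathbb EX=G(x)$. Moreover $|2^{j+1}X_j|=O(L\sigma_0)=O(\kappa/b)$, and we choose $b$ so that this is at most $\kappa$. Thus $X\in[0,1]$, and we accept with probability $X$. The expected number of flips is at most
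$$mN+\sum_{j=0}^{J+1}2^{-j-1}\cdot\frac{12m^34^j}{\sigma_0^2}=O\Big(\frac{m^32^J}{\sigma_0^2}\Big)=O\Big(\frac{m^3L^2}{\kappa^2\eta}\Big).\qquad◀$$

### 3.3 The wrappers

We can now prove Theorem 5.

**Proof.** Take a repair with parameters $(\lambda,M,m,L,\kappa)$, and let $\eta=\epsilon\delta/2$ with $\epsilon\in(0,1]$. On input $u$, the wrapper runs the gate once, and rejects if the gate rejects. Write $g=g(u)$. If $g=0$, then $W_p(u)=P(u)=0$ at cost at most $M$, so assume that $g>0$.

If the gate accepts, the wrapper simulates coins with biases
$$x_v=\frac{y_v(u)}{y_v(u)+g},\qquad v\in B(u).$$
To flip such a coin, it repeatedly chooses between a fresh $y_v(u)$-coin and a fresh run of the gate, with equal probabilities, until the chosen one accepts. It reports heads if that was the $y_v(u)$-coin. Each flip takes at most $2M/g$ expected runs of $C$, whatever happened earlier.

In the notation of Definition 8, $z_v=\min\{x_v/(1-x_v),1\}$, which extends to a $4$-Lipschitz function of $x_v\in[0,1]$. So $H(x)=T_u(z)$ is $4L$-Lipschitz. The wrapper applies Lemma 12 to $H$, with $x_u$ as the first coordinate, and returns the result. Its expected number of runs is at most
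$$M+g\cdot O\Big(\frac{m^3L^2}{\kappa^2\eta}\Big)\cdot\frac{2M}g=O\Big(\frac{Mm^3L^2}{\kappa^2\epsilon\delta}\Big).\tag{6}$$
The cancellation of $g$ makes this bound uniform in $p$.

We have $W_p(u)=gG(x)$ and $P(u)=gH(x)$. Hence, for $u\ne v$,
$$W_p(u)\le e^\eta P(u)\le e^{\eta+\lambda d(u,v)}P(v)\le e^{2\eta+\lambda d(u,v)}W_p(v)\le e^{(\lambda+\epsilon)d(u,v)}W_p(v).$$
This is soundness. If $p\le1/2$ is fair, then $P(u)=p(u)=y_u(u)$, so $H(x)=x_u/(1-x_u)$. Lemma 12 gives $G(x)=H(x)$, and thus $W_p(u)=p(u)$.

Substituting Proposition 9(a) into (6), with $\epsilon=1$, gives part (a). Proposition 9(b) gives part (b). ◀

Theorem 7 follows by letting the labels race against one another.

**Proof.** Let $p_\ell(u)$ be the probability of label $\ell$. For each $\ell$, apply the wrapper of Theorem 5(a) to the binary classifier that accepts when $C$ returns $\ell$ and an independent unbiased coin lands heads. Write $w_\ell$ for the resulting acceptance probability, and $s_\ell,g_\ell$ for the corresponding functions in Proposition 9(a). Then $w_\ell\ge e^{-1/2}\kappa g_\ell\ge\kappa s_\ell/2$ and $\sum_\ell s_\ell=1/2$. Therefore $\sum_\ell w_\ell\ge\kappa/4$.

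On input $u$, repeatedly choose a uniform label and run its wrapper, and output the first label whose wrapper accepts. This takes at most $4|\mathcal L|/\kappa=O(|\mathcal L|n^{2/k})$ expected rounds, which gives the stated cost.

The output is $\ell$ with probability $w_\ell(u)/\sum_{\ell'}w_{\ell'}(u)$. This is a quotient of $(6k+1)$-fair functions, so it is $(12k+2)$-fair. If $C$ is fair, then $w_\ell=p_\ell/2$ for every $\ell$, and the quotient is $p_\ell(u)$. ◀

## 4 Limits of enforcement

Call $p$ *strictly fair* if its values lie in $(0,1/2)$ and $p(u)<e^{d(u,v)}p(v)$ for all $u\ne v$. Near such a $p$, a transparent wrapper changes nothing. The next lemma bounds how much it can change farther away.

▶ **Lemma 13.** *Let $W$ be a transparent wrapper of finite cost, and let $p$ be strictly fair. For every $q:\mathcal U\to(0,1)$ and every $u$,*
$$|W_q(u)-q(u)|\le\sum_vN_p(u,v)\,\frac{(p(v)-q(v))^2}{q(v)(1-q(v))}.$$

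**Proof.** Run the wrapper on $u$ under $p$, and let $Y\in\{0,1\}$ be its output. For its $t$-th run of $C$, let $1+\xi_t$ be the probability of the observed label under $q$ divided by its probability under $p$. Put $S=\sum_t\xi_t$ and $\Lambda=\prod_t(1+\xi_t)$.

The variables $\xi_t$ and $\ln(1+\xi_t)$ are bounded, and the expected number of runs is finite. Summing conditional expectations gives $\mathbb ES=0$ and $\mathbb E\ln\Lambda=-\Delta$, where
$$\Delta=\sum_vN_p(u,v)\,\mathrm{kl}(p(v),q(v))$$
and $\mathrm{kl}$ is binary relative entropy. The wrapper also halts almost surely under $q$, so $\mathbb E\Lambda=1$ and $\mathbb E[Y\Lambda]=W_q(u)$. Therefore
$$W_q(u)-W_p(u)-\mathbb E[YS]=\mathbb E\big[Y(\Lambda-1-\ln\Lambda)\big]-\mathbb E\big[Y(S-\ln\Lambda)\big].$$
Both $\Lambda-1-\ln\Lambda$ and $S-\ln\Lambda$ are nonnegative with mean $\Delta$. So both expectations on the right lie in $[0,\Delta]$, and
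$$|W_q(u)-p(u)-\mathbb E[YS]|\le\Delta.\tag{7}$$

Each $\xi_t$ is linear in $q-p$, and hence so is $\mathbb E[YS]$. Apply (7) with $p+\theta(q-p)$ in place of $q$. For small $\theta>0$ this function is fair and at most $1/2$, so transparency gives
$$\theta\,\big|q(u)-p(u)-\mathbb E[YS]\big|\le c\,\theta^2,$$
with $c$ independent of $\theta$. Hence $\mathbb E[YS]=q(u)-p(u)$. Substitute this into (7) and use $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. ◀

We now prove Theorem 6.

**Proof.** Let $Q$ be the cost of the wrapper, which we may assume finite.

For (a), there is a graph $\Gamma$ on $n$ vertices with $\Omega(n^{1+1/(2h-1)})$ edges and no cycle of length at most $2h$ [13, Lemma 15.3.2]. By adding bridges we may assume that it is connected. Let $\rho$ be its graph distance, and take $d=\delta\rho$. Write $x=h\delta\le1$.

For each vertex $u$, put $t_u(w)=\max\{h-\rho(u,w),0\}$ and
$$p_u^\pm=\tfrac18\exp\big(\pm\tfrac34\delta\,t_u\big).$$
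These functions are strictly fair. Orient the edges arbitrarily. For an edge $f=(u,v)$, define $t_u^f$ and $t_v^f$ in the same way using distances in $\Gamma-f$, and put
$$q_f=\tfrac18\exp\big(\tfrac34\delta\,(t_u^f-t_v^f)\big).$$
All of these functions take values in $[\frac18e^{-3x/4},\frac18e^{3x/4}]$. The distance from $u$ to $v$ in $\Gamma-f$ is at least $2h$, so
$$q_f(u)-e^xq_f(v)=\tfrac18\big(e^{3x/4}-e^{x/4}\big)\ge x/16.$$
Soundness requires $W_{q_f}(u)\le e^xW_{q_f}(v)$. Hence $W_{q_f}$ differs from $q_f$ by $\Omega(x)$ at $u$ or at $v$.

Let $S(u,v)$ be the set of endpoints of simple paths of length at most $h$ that start at $u$ and go first to $v$. We claim that $q_f=p_u^+$ outside $S(u,v)$:

- If $t_u^f(w)\ne t_u(w)$, then a shortest path from $u$ to $w$ has length less than $h$ and begins with $f$.
- If $t_v^f(w)\ne0$, then a shortest path from $v$ to $w$ in $\Gamma-f$ has length at most $h-1$. It avoids $u$, so we may prepend $f$.

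In either case $w\in S(u,v)$, as claimed. Symmetrically, $q_f=p_v^-$ outside $S(v,u)$.

Apply Lemma 13 at $u$ with $p=p_u^+$, and at $v$ with $p=p_v^-$. All differences of probabilities are $O(x)$, and all denominators are bounded below by a constant. We obtain
$$N_{p_u^+}(u,S(u,v))+N_{p_v^-}(v,S(v,u))=\Omega(1/x).$$
For fixed $u$, the sets $S(u,v)$ are disjoint, since a common member would yield a cycle of length at most $2h$. Summed over all edges, the left side is therefore at most $2nQ$. This gives $Q=\Omega(n^{1/(2h-1)}/x)$.

For (b), call the individuals $u$ and $v$, and take
$$p(u)=q(u)=\tfrac14,\qquad p(v)=\tfrac14e^{-(1-\epsilon)\delta},\qquad q(v)=\tfrac14e^{-(1+2\epsilon)\delta}.$$
Then $p$ is strictly fair, so by Lemma 13, $W_q$ is within $O(Q\epsilon^2\delta^2)$ of $q$ at both individuals. But
$$q(u)-e^{(1+\epsilon)\delta}q(v)=\tfrac14(1-e^{-\epsilon\delta})=\Omega(\epsilon\delta),$$
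while the same expression for $W_q$ is at most $0$. Hence $Q=\Omega(1/(\epsilon\delta))$. A wrapper of stretch $1$ has stretch $1+\epsilon$ for every $\epsilon$, so its cost is infinite. ◀

Finally, consider metrics in which all distinct individuals are equidistant. With exact probabilities these are easy to repair. Fixing an individual $o$ and clipping $p(u)$ to within a factor $e^{d(u,o)}$ of $p(o)$ gives stretch $2$ with two lookups. With labels alone they are hard, and they also explain the restriction on transparency in Definition 4.

▶ **Proposition 14.** *Let $n\ge3$ individuals be at mutual distance $D$, and let $W$ be a wrapper of stretch $\lambda\ge1$ and finite cost $Q$.*

*(a) If $D=\ln(n-1)/(\lambda+1)$, then $Q\ge\frac12(n-1)^{1/(\lambda+1)}$.*

*(b) If $D=1/\lambda$ and $W_p=p$ for every fair $p:\mathcal U\to[0,1]$, then $Q\ge n/e$.*

**Proof.** Fix $v$. The zero classifier is fair, so $W_0(v)=0$. Write $\mathbf 1_u$ for the indicator of $u$.

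For (a), choose $u\ne v$ with $N_0(v,u)\le Q/(n-1)$. Let $q=\frac14\mathbf 1_u$, and let $p=\frac14e^{-d(u,\cdot)}$, which is fair. Executions under $q$ and $0$ can be coupled to agree until a run on $u$ accepts, so $W_q(v)\le Q/(4(n-1))$. Executions under $p$ and $q$ can be coupled to agree until a run on someone other than $u$ accepts, so $W_q(u)\ge\frac14(1-Qe^{-D})$. Soundness gives
$$1-Qe^{-D}\le\frac{e^{\lambda D}Q}{n-1}=Qe^{-D},$$
and thus $Q\ge e^D/2$.

For (b), take any $u$, and let $q=\mathbf 1_u$ and $p=e^{-d(u,\cdot)}$. Since $p$ is fair, $W_p(u)=1$. Every finite sequence of labels that is possible under $q$ is also possible under $p$, so $W_q(u)=1$ as well. Soundness gives $W_q(v)\ge1/e$, while coupling with the zero classifier gives $W_q(v)\le N_0(v,u)$. Summing over $u$ yields $Q\ge n/e$. ◀

## References

1. Pranjal Awasthi, Madhav Jha, Marco Molinaro, and Sofya Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. *ACM Transactions on Computation Theory*, 7(1), 2015.
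2. Paul L. Butzer. Linear combinations of Bernstein polynomials. *Canadian Journal of Mathematics*, 5, 1953.
3. Shaddin Dughmi, Jason Hartline, Robert Kleinberg, and Rad Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.
4. Cynthia Dwork, Moritz Hardt, Toniann Pitassi, Omer Reingold, and Richard Zemel. Fairness through awareness. In *ITCS*, 2012.
5. Cynthia Dwork and Christina Ilvento. Fairness under composition. In *ITCS*, 2019. `arXiv:1806.06122`.
6. Anna C. Gilbert and Audra McMillan. Property testing for differential privacy. In *Allerton Conference on Communication, Control, and Computing*, 2018.
7. Olga Holtz, Fedor Nazarov, and Yuval Peres. New coins from old, smoothly. *Constructive Approximation*, 33, 2011.
8. Madhav Jha and Sofya Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM Journal on Computing*, 42(2), 2013.
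9. Michael S. Keane and George L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2), 1994.
10. Nitin Kohli and Paul Laskowski. Differential privacy for black-box statistical analyses. *Proceedings on Privacy Enhancing Technologies*, 2023.
11. Jane Lange, Ephraim Linder, Sofya Raskhodnikova, and Arsen Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. In *SODA*, 2025. `arXiv:2308.14716`.
12. Ephraim Linder, Sofya Raskhodnikova, Adam Smith, and Thomas Steinke. Privately evaluating untrusted black-box functions. In *STOC*, 2025. `arXiv:2503.19268`.
13. Jiří Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
14. Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.
15. Milan Mossé. Multiplicative metric fairness under composition. In *FORC*, pages 4:1–4:11, 2023.
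16. Şerban Nacu and Yuval Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A), 2005.
17. Felix Petersen, Debarghya Mukherjee, Yuekai Sun, and Mikhail Yurochkin. Post-processing for individual fairness. In *NeurIPS*, 2021.
18. Chang-Han Rhee and Peter W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.
19. Mikkel Thorup and Uri Zwick. Approximate distance oracles. *Journal of the ACM*, 52(1), 2005.
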